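# WHEN DEGREES ARE NOT ENOUGH: SEMIDEFINITE MINIMAX FRONTIERS FOR NETWORK EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a network experiment measures only $B$ of its $n$ outcomes, the minimax risk $R$ is known up to factors that depend on the degeneracy $k$ of the network. We remove these factors for Direct effects. For a polynomial-size semidefinite functional $\Psi$ and outcome scale $M$, we prove
$$M^2\{B^{-1}+\Psi\}\lesssim R\lesssim M^2\{B^{-1}+\Psi+k^3/n\}$$
with universal constants. This holds on every network, for every moment order $q\ge2$, and for both unrestricted and design-unbiased estimation. The exponent $3$ can be lowered to $2+\varepsilon$ at the price of a factor $\varepsilon^{-1/2}$ on $\Psi$. If codegrees are bounded, the remainder is $k/n$, which is optimal up to a factor $\log k$. The upper bound comes from an explicit design that shifts weight from hidden outcomes to visible ones. We also find the optimal power of $k$ on each side of the earlier degree formulas, including the one for Global effects.

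## 1 INTRODUCTION

Suppose that an insurer, as in the study of Cai et al. (2015), offers information sessions in a friendship network and can afford to survey $B$ farmers afterwards. To learn the Direct effect of a session, it needs farmers whose friends are all untreated. Inviting one well-connected farmer therefore removes all of her friends from the analysis. The resulting loss depends on whether the remaining farmers can stand in for them, and degrees alone do not reveal this.

Two recent analyses bound the loss. With all outcomes measured, Kandiros et al. (2026) give a spectral upper bound and combinatorial lower bounds, which can differ polynomially. With a budget, Anonymous (2026, Theorem 1) expresses the risk through the degree sequence, up to unspecified functions of the degeneracy $k$. We ask:

> *Can the minimax risk be computed and attained up to constants that do not deteriorate as the network becomes denser?*

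For Direct effects the answer is yes, apart from an additive remainder. The simplest case is design-unbiased estimation under second moments. Let $\sigma(G)$ be the smallest operator norm of a symmetric matrix that equals one on every edge of $G$, its other entries being free. We show that
$$R\asymp M^2\left\{\frac1B+\frac{\sigma(G)}n\right\}\qquad\text{whenever } B\le n/k^3\ \text{ or }\ \sigma(G)\ge k^3, \tag{1}$$
with universal constants. The number $\sigma(G)$ lies between the square root of the maximum degree and the largest adjacency eigenvalue. Each of those two quantities can misstate the risk by a factor of order $\sqrt k$.

**Contributions.** We make three contributions.

1. **A computable frontier.** For any contrast with a sparse conflict graph, one convex program gives the budgeted minimax risk up to universal constants and an additive remainder.
2. **Optimal constants for the degree formulas.** We determine the best power of $k$ in all six inequalities of Anonymous (2026, Theorem 1). Under second moments and bounded codegree, the Direct formulas hold with universal constants for all $B\le n/k$.
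3. **A design that attains the frontier.** It uses independent coin flips, never exceeds the budget, and is exactly unbiased when required.

Section 3 fixes the model, and Section 4 states the results. Section 5 describes the design, and Section 6 gives examples that mark the limits of the theory. Appendix A contains all proofs.

## 2 LITERATURE REVIEW

We work with exposure mappings (Aronow & Samii, 2017). Kandiros et al. (2024) introduced conflict graphs and a proposal-and-priority design with variance $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of the conflict graph. Kandiros et al. (2026) developed the corresponding minimax theory. They improve the upper bound by deleting vertices, and prove lower bounds from the independence number and a critical degree. They also show that the square-root and spectral rates both occur on regular graphs, and conjecture that sharper general analyses are computationally hard. Karwa & Airoldi (2026) treat bounded outcomes under general exposure mappings and obtain matching rates on structured families. The closest work is Anonymous (2026), whose model and notation we adopt and whose main theorem we strengthen.

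Our tools come from a second literature. The relaxation $\Psi$ imposes orthogonality along edges, in the manner of Lovász (1979). Chen et al. (2020) use semidefinite programming to choose linear estimators for a given sampling distribution. Our lower bound projects Gaussian signs onto linear functions, a device due to Rietz (1974); see also Nesterov (1998) and Alon & Naor (2006). Adjusting the weights of sampled units is the idea behind calibration (Deville & Särndal, 1992). The new step here is to round the relaxation to a design, so that sparsity enters the risk only additively.

## 3 PROBLEM SETUP

Let $G$ be a known network on $[n]$. Unit $i$ has neighbors $N_i$, closed neighborhood $N_i^+$, degree $d_i$, and potential outcomes $y_i(z)$ for $z\in\{0,1\}^n$.

**Assumption 1 (Neighborhood interference).** *The outcome $y_i(z)$ depends on $z$ only through $z_{N_i^+}$.*

**Target estimand.** Fix distinct exposures $e_{i,0},e_{i,1}\in\{0,1\}^{N_i^+}$. We call $(i,a)$ a *target* in *arm* $a$. Put $x_{i,1}=y_i(e_{i,1})$ and $x_{i,0}=-y_i(e_{i,0})$, so that the average effect is $\tau(x)=n^{-1}\mathbf 1^\top x$. For both Direct and Global effects, $e_{i,0}$ treats nobody in $N_i^+$. The exposure $e_{i,1}$ treats only $i$ for the Direct effect, and all of $N_i^+$ for the Global effect.

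**Exposure compatibility.** The conflict graph $H$ joins two targets when their exposures disagree at some unit. In the Direct graph $H_{\rm D}$, we have $(i,0)\sim(i,1)$, and $(i,a)\sim(j,a')$ when $j\in N_i$ and $(a,a')\ne(0,0)$. In the Global graph $H_{\rm G}$, we have $(i,0)\sim(j,1)$ when $N_i^+\cap N_j^+\neq\varnothing$.

**Design-based risk.** For $q\in[2,\infty]$, outcomes lie in
$$K=\{x:\|x_a\|_q\le n^{1/q}M,\ a=0,1\}.$$
A procedure draws an independent set $S$ of $H$ with $|S|\le B$ and reports a measurable function $T_S(x_S)$. Let $R(B,H,\delta;q,M)$ be the minimax mean squared error on $K$ among procedures with absolute bias at most $\delta$ throughout $K$. The value $\delta=\infty$ imposes no restriction.

We use three facts from Anonymous (2026, Proposition 1 and equation (6)). This risk equals that of the physical experiment measuring exactly $B$ units. It equals $M^2R(B,H,\delta/M;q,1)$. It is at least $M^2/B$ for $1\le B\le n$.

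**Sparsity.** Let $G$ have degeneracy at most $k\ge1$, so that its edges can be oriented with outdegrees at most $k$. Let $\Delta$ be its maximum degree. Let $\mu\ge1$ bound its codegree, the largest number of common neighbors of two distinct units.

For a general $H$, fix an orientation whose out-neighborhoods $P(u)$ have size at most $\kappa$, where $\kappa\ge2$. Let $\nu\ge1$ bound the number of common neighbors of two distinct targets in the same arm. For $H_{\rm D}$, follow the orientation of $G$ and direct $(i,0)$ to $(i,1)$. This allows
$$\kappa=2k,\qquad \nu=2\mu+2. \tag{2}$$

**Notation.** Put $s=1-1/q$, $t=q/(q-2)\in[1,\infty]$, and $v_i=d_i+1$. For a vector indexed by targets, write $\|z\|_{[p]}=\|z_0\|_p+\|z_1\|_p$. The matrix $D_z$ is diagonal with diagonal $z$, and vector operations are coordinatewise. All constants in $\lesssim$ and $\asymp$ are universal.

## 4 MINIMAX RISK WITH UNIVERSAL CONSTANTS

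This section addresses two questions. Which functional gives the risk without a multiplicative loss in $k$? How large is the loss if one uses only degrees?

### 4.1 The semidefinite frontier

Consider a linear estimator $n^{-1}C^\top x$ with random coefficients. Let $b$ and $\Sigma$ be the mean and the second-moment matrix of $\mathbf 1-C$. Since $C_uC_j=0$ on every conflict edge,
$$bb^\top\preceq\Sigma,\qquad \Sigma_{uj}=b_u+b_j-1\quad(u\sim j). \tag{3}$$
Retaining only these constraints, define
$$\Psi(H,q,\eta)=n^{-2s}\min_{\Sigma,b,\omega}\left\{\|\omega\|_{[t]}:\ \text{(3) holds},\ \ \Sigma\preceq D_\omega,\ \ \|b\|_{[1/s]}\le\eta n^s\right\}. \tag{4}$$
This convex program has $O(n^2)$ variables and does not enumerate independent sets.

**Theorem 1 (Semidefinite frontier).** *Let $H$ be any conflict graph, with $\kappa$ and $\nu$ as above. Let $1\le B\le n$, $q\in[2,\infty]$, $M>0$, $\delta\in[0,\infty]$, and $\eta=\delta/M$. For every $\varepsilon\in(0,1]$,*
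$$\max\left\{\frac1B,\frac{\Psi(H,q,3\eta)}5\right\}\le\frac{R(B,H,\delta;q,M)}{M^2}\lesssim\frac1B+\frac{\Psi(H,q,\eta)}{\sqrt\varepsilon}+\frac{\min\{\kappa^{2+\varepsilon},\,\kappa\sqrt\nu\}}n. \tag{5}$$

The lower bound covers all estimators, and a linear one attains the upper bound. At intermediate bias levels, the two sides use allowances that differ by a factor of three. At $\delta=0$ and $\delta=\infty$ they use the same functional. Taking $\varepsilon=1$ and applying (2) gives the following.

**Corollary 1 (Direct effects).** *Let $\delta\in\{0,\infty\}$, $\Psi=\Psi(H_{\rm D},q,\delta)$, and $L=\min\{k^3,k\sqrt\mu\}$. If $B\le n/L$ or $n\Psi\ge L$, then*
$$R(B,H_{\rm D},\delta;q,M)\asymp M^2\{B^{-1}+\Psi\}.$$

**Measurement scale.** When $n\Psi\ge L$, a budget of order $1/\Psi$ is thus necessary and sufficient to come within a universal factor of the full-measurement risk. Appendix A.6 shows that $n\Psi(H_{\rm D},2,0)\asymp1+\sigma(G)$, which gives (1).

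### 4.2 Degree formulas and their optimal constants

The functionals of Anonymous (2026) are
$$U=\|v^s\|_t,\qquad \Phi=\min_{D\subseteq[n]}\left\{|D|^{2s}+\|(v_i^s)_{i\notin D}\|_t\right\},\qquad \Theta=\min\left\{1,n^{-2s}\|v^{2s}\|_t\right\}.$$
Write $R_{\rm D}$ and $R^0_{\rm D}$ for the unrestricted and unbiased Direct risks, divided by $M^2$. Write $R_{\rm G}$ for the Global risk at any bias allowance, divided by $M^2$.

**Theorem 2 (Optimal dependence on degeneracy).** *For every network of degeneracy at most $k$, every $1\le B\le n$, and every $q\in[2,\infty]$,*
$$B^{-1}+k^{1/q-1}\,n^{-2s}\Phi\ \lesssim\ R_{\rm D}\ \lesssim\ B^{-1}+k^{1/q}\,n^{-2s}\Phi, \tag{6}$$
$$B^{-1}+k^{1/q-1/2}\,n^{-2s}U\ \lesssim\ R^0_{\rm D}\ \lesssim\ B^{-1}+k^{1/q}\,n^{-2s}U, \tag{7}$$
$$B^{-1}+k^{2/q-1}\,\Theta\ \lesssim\ R_{\rm G}\ \lesssim\ B^{-1}+k^{2/q}\,\Theta. \tag{8}$$
*At $q=2$, the power of $k$ on the left of (6) can be deleted. With that exception, no exponent of $k$ can be improved for any $q$.*

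The upper factor $k^{1/q}$ is implicit in the proof of Anonymous (2026). At $q=2$, the lower bound for $R_{\rm D}$ is a form of the critical-degree bound of Kandiros et al. (2026).

Under second moments, the Direct formulas can be wrong by a factor of order $\sqrt k$. Small codegrees turn this factor into an additive term.

**Theorem 3 (Small codegree).** *For $q=2$, every network, and every $1\le B\le n$,*
$$\frac1B+\frac\Phi n\ \lesssim\ R_{\rm D}\ \lesssim\ \frac1B+\frac{\Phi+k\sqrt\mu}n.$$
*The same bounds hold for $R^0_{\rm D}$ with $U=\sqrt{\Delta+1}$ in place of $\Phi$.*

For example, on networks without four-cycles, the unbiased network term is at most of order $(\sqrt\Delta+k)/n$. The spectral bound on such networks can be as large as $\sqrt{k\Delta}/n$.

## 5 COMPENSATED SAMPLING AND ESTIMATION

For positive weights $w$, put $\|Y\|_w=\|D_w^{-1/2}YD_w^{-1/2}\|$. Call $(Y,w)$ *admissible* on an induced subgraph of $H$ if every edge $uj$ of that subgraph has $Y_{uj}=1$ or $Y_{ju}=1$, and
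$$\|Y\|_w\le1,\qquad \sum_jY_{uj}^2/w_j\le1\quad\text{for every }u. \tag{9}$$
An admissible pair defines the following design.

1. Put $m=\lceil2n/B\rceil$ and $\bar w=2(w+m)$. Partition the targets into at most $B$ blocks of size at most $m$.
2. Form $\bar Y$ from $Y$ by setting the diagonal to zero and all other within-block entries to one.
3. Propose each target $j$ independently with probability $1/(1+\bar w_j)$. Set $\zeta_j=1$ if $j$ is proposed and $\zeta_j=-1/\bar w_j$ otherwise.
4. Observe the targets that have a nonzero coefficient
$$C_u=(1+\bar w_u\zeta_u)\prod_{j\ne u}(1-\bar Y_{uj}\zeta_j). \tag{10}$$

Given shrinkage factors $g_u\in[0,1]$ that vanish outside the subgraph, report
$$\widehat\tau=n^{-1}\sum_ug_uC_ux_u. \tag{11}$$

An entry $\bar Y_{uj}=1$ makes a proposal of $j$ remove $u$, as in the priority rule of Kandiros et al. (2024). The other entries of column $j$ compensate by reweighting the targets that stay visible. Every factor in (10) has mean one, so compensation introduces no bias.

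A solution of (4) supplies the first condition in (9), but its rows may be too long for the second. Lemma A.3 shortens them. The shortened matrix is found by minimizing $\|Y\|_w$ subject to linear equations and row-norm bounds. The whole design therefore requires two convex programs of polynomial size.

## 6 EXAMPLES

**Proposition 1 (Separations).** *For every sufficiently large $k$, there are arbitrarily large networks of degeneracy at most $k$ of each of the following kinds.*

*(a) Two networks with the same degree sequence and the same largest eigenvalue, on which $R^0_{\rm D}$ at $q=2$ has order $B^{-1}+\sqrt\Delta/n$ and $B^{-1}+\sqrt{k\Delta}/n$, respectively.*

*(b) A $k$-regular network with codegree at most two, $\Psi(H_{\rm D},q,0)\lesssim\sqrt k/n$, and $R_{\rm D}\gtrsim k/(n\log k)$ at every budget.*

*(c) A network with $\Psi(H_{\rm G},q,\infty)\lesssim k^{-1/2}$ and $R_{\rm G}\gtrsim1/\log k$ at every budget.*

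By (a), no function of the degrees and the largest eigenvalue can replace $\Psi$ in Corollary 1. By (b), the remainder $k/n$ for bounded codegree is optimal up to $\log k$. By (c), the Global risk admits no bound $O(B^{-1}+\Psi)+f(k)/n$ for any function $f$. Theorem 1 therefore needs sparsity of the conflict graph, and sparsity of the network does not suffice.

## 7 DISCUSSION AND CONCLUSION

For Direct effects, the minimax risk is governed by a matrix completion problem, and degeneracy contributes only a remainder. Two questions stay open. Without a codegree bound, we know only that the best exponent of $k$ in the remainder lies between one and two. For Global effects, we have the optimal constants for $\Theta$ but no efficiently computable formula with universal constants.

## A PROOFS OF THE MAIN RESULTS

**Notation.** By scaling, take $M=1$. We use the identities
$$2s=1+1/t,\qquad 1-1/t=2/q,\qquad st=1+t/q=(t+1)/2.$$
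Norm inequalities proved for finite $t$ extend to $t=\infty$ by taking limits. For $\omega\ge0$, Hölder's inequality gives
$$\sup_{x\in K}x^\top D_\omega x=n^{2/q}\|\omega\|_{[t]},\qquad \sup_{x\in K}b^\top x=n^{1/q}\|b\|_{[1/s]}. \tag{A.1}$$
Row $u$ of $Y$ is written $Y_u$, and $|z|_\rho^2=z^\top\rho z$ for $\rho\succeq0$. The norm $\|Y\|_w$ is nonincreasing in $w$, and $\|Y\|_{cw}=\|Y\|_w/c$. The adjacency matrices of $G$ and $H$ are $A_G$ and $A_H$.

### A.1 Compensated sampling

**Lemma A.1.** *If $(Y,w)$ is admissible, the support of $C$ is independent and has size at most $B$. Moreover, $\mathbb EC=\mathbf 1$ and $\operatorname{Cov}(C)\preceq38(D_w+mI)$. Hence (11) has bias $n^{-1}(g-\mathbf 1)^\top x$, and*
$$\sup_{x\in K}\operatorname{Var}(\widehat\tau)\lesssim B^{-1}+n^{-2s}\|g^2w\|_{[t]}. \tag{A.2}$$

*Proof.* **Step 1. Support and mean.** If $C_u\ne0$, then $u$ is proposed and no $j$ with $\bar Y_{uj}=1$ is proposed. The support thus contains no edge and at most one target from each block. Also $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2=1/\bar w_j$, so independence gives $\mathbb EC_u=1$.

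**Step 2. The product term.** Taking the block-diagonal part of a matrix does not increase its norm. To form $\bar Y$, we subtract this part from $Y$ and add a matrix of norm at most $m$. Hence $\|\bar Y\|_{\bar w}\le3/2$. For $\Gamma=\bar YD_{\bar w}^{-1}\bar Y^\top$, condition (9) now gives
$$\Gamma\preceq\tfrac94D_{\bar w},\qquad \Gamma_{uu}\le\tfrac12+\tfrac12=1.$$
By the Schur product theorem, every entrywise power satisfies
$$\Gamma^{\circ r}\preceq\tfrac94D_{\bar w}\circ\Gamma^{\circ(r-1)}\preceq\tfrac94D_{\bar w},\qquad r\ge1.$$
Let $A_u=\prod_{j\ne u}(1-\bar Y_{uj}\zeta_j)$. The monomials $\prod_{j\in J}\zeta_j$ are orthogonal, so
$$\operatorname{Var}\Big(\sum_ux_uA_u\Big)=\sum_{J\ne\varnothing}\Big(\sum_ux_u\prod_{j\in J}\frac{\bar Y_{uj}}{\sqrt{\bar w_j}}\Big)^2\le\sum_{r\ge1}\frac{x^\top\Gamma^{\circ r}x}{r!}\le\tfrac94(\mathrm e-1)\,x^\top D_{\bar w}x.$$
The first inequality holds because $x^\top\Gamma^{\circ r}x$ is the same sum of squares taken over all ordered $r$-tuples, with repetitions allowed.

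**Step 3. The proposal term.** Put $F_u=C_u-A_u=\bar w_u\zeta_uA_u$. Then $\mathbb EF_u^2\le\mathrm e\,\bar w_u$. For $u\ne l$,
$$\mathbb EF_uF_l=\bar Y_{ul}\bar Y_{lu}\prod_{j\ne u,l}\big(1+\bar Y_{uj}\bar Y_{lj}/\bar w_j\big).$$
The product has absolute value at most $\exp\sqrt{\Gamma_{uu}\Gamma_{ll}}\le\mathrm e$. By the arithmetic–geometric mean inequality,
$$\sum_{u\ne l}|x_ux_l\bar Y_{ul}\bar Y_{lu}|\le\sum_{u,l}x_u^2\bar w_u\,\bar Y_{ul}^2/\bar w_l\le x^\top D_{\bar w}x.$$
Thus $\operatorname{Var}(\sum_ux_uF_u)\le2\mathrm e\,x^\top D_{\bar w}x$. Combining the two terms gives
$$\operatorname{Cov}(C)\preceq2\{\tfrac94(\mathrm e-1)+2\mathrm e\}D_{\bar w}\preceq19D_{\bar w}.$$
Now (A.2) follows from (A.1), $\|x\|_2^2\le2n$, and $m\le3n/B$. Averaging $C$ conditionally on its support puts the estimator in the form $T_S(x_S)$, with the same bias and no larger variance. □

### A.2 Completions with short rows

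The next lemma uses a double operator integral, in the sense of Birman & Solomyak (2003).

**Lemma A.2.** *If $\rho\succeq0$ has positive diagonal $\theta$, there is a matrix $W$ with unit diagonal, $\|W\|\le3$, and $W^\top\rho W\preceq12D_\theta$.*

*Proof.* Put $D=D_\theta$ and $A=\rho+D$. For $Z\succ0$, define $Z_y=Z^{-1}\mathbf 1_{[y,\infty)}(Z)$ by spectral calculus. Integrating over $y>0$ gives
$$\int2yZ_y^2\,dy=I,\qquad \int ZZ_y^2\,dy=I,\qquad \int y^2Z^{-1}Z_y^2\,dy=I/3.$$
Let $W_0=\int2yA_yD_y\,dy$. By Cauchy–Schwarz, the first identity yields $\|W_0\|\le1$, and the other two yield $\|A^{1/2}W_0D^{-1/2}\|\le2/\sqrt3$.

Fix $l$. Draw $\lambda$ from the spectral measure of $A$ at the $l$th coordinate vector, and put $r=\lambda/\theta_l$. Then $\mathbb Er=2$. Since $A\succeq D$, we also have $\mathbb Er^{-1}=\theta_l(A^{-1})_{ll}\le1$. Evaluating the integral and applying Jensen's inequality,
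$$(W_0)_{ll}=\mathbb E\min\{r,r^{-1}\}\ge\mathbb E(r+r^{-1})^{-1}\ge1/3.$$
Divide each column of $W_0$ by its diagonal entry to obtain $W$. Then $\|W\|\le3$ and $W^\top\rho W\preceq W^\top AW\preceq12D$. □

**Lemma A.3.** *On any induced subgraph of $H$, call $Y$ a completion if $Y_{uj}=1$ whenever $j\in P(u)$. Let $w>0$.*

*(a) If some completion $X$ has $\|X\|_w\le1$, then for each $\varepsilon\in(0,1]$ there is a completion $Y$ with*
$$\|Y\|_w^2\le10/\varepsilon,\qquad \max_u\|Y_u\|_2^2\le2\kappa^{2+\varepsilon}.$$

*(b) If $\sum_{u\sim j}w_u^{-1}\le w_j$ and $w_j\ge\kappa\sqrt\nu$ for all $j$, then there is a completion $Y$ with*
$$\|Y\|_w^2\le66,\qquad \max_u\|Y_u\|_2^2\le10\kappa.$$

*Proof.* **Step 1. Reduction to one test matrix.** For every $Y$,
$$\|Y\|_w^2=\max\Big\{\sum_uw_u^{-1}|Y_u|_\rho^2:\ \rho\succeq0,\ \sum_jw_j\rho_{jj}=1\Big\}. \tag{A.3}$$
The objective is convex in $Y$ and linear in $\rho$. Completions obeying the required row bound form a nonempty compact convex set. By the minimax theorem, it suffices to find a suitable $Y$ for each fixed $\rho$. By continuity, we may assume that $\theta_j=\rho_{jj}>0$ for all $j$. We will use the triangle inequality $|z|_\rho\le\sum_j|z_j|\sqrt{\theta_j}$.

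**Step 2. Proof of (a).** Put $\ell=\lceil2/\varepsilon\rceil$ and $a=\kappa^{2/\ell}$. Divide the columns into bands $I_h=\{j:a^h\le\theta_j<a^{h+1}\}$, $h\in\mathbb Z$. If $P(u)$ is empty, set $Y_u=0$. Otherwise, let
$$E_u=\sum_jX_{uj}^2\theta_j\in[a^h,a^{h+1}),\qquad J_u=I_{h-\ell}\cup\dots\cup I_h.$$
Define $Y_u$ to equal $X_u$ on $J_u$, one on $P(u)\setminus J_u$, and zero elsewhere.

Every $j\in J_u$ has $\theta_j\ge E_u/(a\kappa^2)$. Therefore
$$\|Y_u\|_2^2\le a\kappa^2+\kappa\le2\kappa^{2+\varepsilon}.$$
Every $j\in P(u)$ has $\theta_j\le E_u$, because $X_{uj}=1$. So each $j\in P(u)\setminus J_u$ lies below the retained bands and has $\theta_j\le E_u/\kappa^2$. The part of $Y_u$ outside $J_u$ thus has squared $\rho$-norm at most $E_u$.

Let $\rho'$ be the block-diagonal part of $\rho$ with respect to the bands. Splitting $Y_u$ into $\ell+2$ pieces gives
$$|Y_u|_\rho^2\le(\ell+2)\big\{|X_u|_{\rho'}^2+|X_u|_{D_\theta}^2\big\}.$$
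Both $\rho'$ and $D_\theta$ are feasible in (A.3), and neither depends on $u$. Since $\|X\|_w\le1$,
$$\sum_uw_u^{-1}|Y_u|_\rho^2\le2(\ell+2)\le10/\varepsilon.$$

**Step 3. Proof of (b).** Apply Lemma A.2 to the block of $\rho$ in each arm, and let $W$ be the direct sum of the resulting matrices. Since $\rho$ is dominated by twice the direct sum of these blocks, $W^\top\rho W\preceq24D_\theta$.

Let $Y_u$ be $W\mathbf 1_{P(u)}$ with its entries on $P(u)$ reset to one. Then $\|Y_u\|_2^2\le9\kappa+\kappa$. The reset subtracts $\sum_{l\in P(u)\setminus\{j\}}W_{jl}$ from each entry $j\in P(u)$. The triangle and Cauchy–Schwarz inequalities give
$$|Y_u|_\rho^2\le48\sum_{j\in P(u)}\theta_j+2\kappa^2\sum_{j,l\in P(u),\,j\ne l}\theta_jW_{jl}^2.$$
Multiply by $w_u^{-1}$ and sum over $u$. The first term contributes at most $48\sum_j\theta_jw_j=48$. In the second, only pairs in the same arm contribute, and each occurs for at most $\nu$ values of $u$. As $\sum_lW_{jl}^2\le9$, its contribution is at most
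$$\frac{18\kappa^2\nu}{\min w}\sum_j\theta_j\le\frac{18\kappa^2\nu}{(\min w)^2}\le18.\qquad\square$$

### A.3 Proof of Theorem 1

**Step 1. The upper bound.** Program (4) is feasible, with $b=0$ and $\Sigma=\|A_H\|I-A_H$, and its sublevel sets are compact. Take a minimizer, and put $\gamma=\mathbf 1-b$ and $V=\Sigma-bb^\top$. Then
$$0\preceq V\preceq D_\omega,\qquad V_{uj}=-\gamma_u\gamma_j\quad(u\sim j). \tag{A.4}$$
Restrict to the targets with $\gamma_u>0$, and set
$$X=-D_\gamma^{-1}VD_\gamma^{-1},\qquad w=1+\omega/\gamma^2.$$
The matrix $X$ equals one on all edges, and $\|X\|_w\le1$. Each column of $D_w^{-1/2}XD_w^{-1/2}$ therefore has length at most one, so $\sum_{u\sim j}w_u^{-1}\le w_j$.

Apply Lemma A.3(a) with weights $w$, or Lemma A.3(b) with weights $w+\kappa\sqrt\nu$. We obtain admissible pairs $(Y,w')$ with, respectively,
$$w'=\sqrt{10/\varepsilon}\,w+2\kappa^{2+\varepsilon}\qquad\text{or}\qquad w'=10(w+\kappa\sqrt\nu).$$
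Let $g$ be $\gamma$ clipped to $[0,1]$, so that $g^2w\le1+\omega$. By (A.2) and $n^{-2s}\|\mathbf 1\|_{[t]}=2/n$, the better of the two designs has variance bounded by the right side of (5), up to a universal constant.

Finally, $|\mathbf 1-g|\le|b|$ coordinatewise. By (A.1), the worst bias is at most $n^{-1}\sup_Kb^\top x\le\eta$. Since $bb^\top\preceq D_\omega$, its square is also at most $\Psi(H,q,\eta)$.

**Step 2. Linearizing an arbitrary procedure.** Take a procedure with worst risk $r<\infty$ and worst bias at most $\eta$. Let
$$\mathcal P=\{\rho\succeq0:(\sqrt{\rho_{uu}})_u\in K\}.$$
This set is compact and convex. It contains $I$, and it contains $xx^\top$ for all $x\in K$.

For positive definite $\bar\rho\in\mathcal P$, draw $Z\sim N(0,\bar\rho)$ and put $\xi_u=\sqrt{\bar\rho_{uu}}\operatorname{sign}(Z_u)$. Then $\xi\in K$. Project orthogonally in $L^2$ onto the linear functions of $Z$. The image of $\xi_u$ is $\sqrt{2/\pi}\,Z_u$. The image of $nT_S(\xi_S)$ is $\sqrt{2/\pi}\,c_S^\top Z$ for a vector $c_S$ supported on $S$. Indeed, a linear function orthogonal to $Z_S$ is independent of $Z_S$ and has mean zero.

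Set $b=\mathbb E_S(\mathbf 1-c_S)$ and $\Sigma=\mathbb E_S(\mathbf 1-c_S)(\mathbf 1-c_S)^\top$. These satisfy (3). Projection reduces the $L^2$ norms of the error and of the bias, so
$$\operatorname{tr}(\bar\rho\Sigma)\le\tfrac\pi2n^2r,\qquad b^\top\bar\rho\,b\le\tfrac\pi2n^2\eta^2.$$

**Step 3. A single feasible point.** Let $\mathcal C$ be the compact convex set of pairs $(\Sigma,b)$ satisfying (3) and $\operatorname{tr}\Sigma\le5n^2r$. Given $\rho\in\mathcal P$ and $x\in K$, apply Step 2 to $\bar\rho=(\rho+xx^\top+I)/3$. Since $3\pi/2<5$, this produces a point of $\mathcal C$ with
$$\operatorname{tr}(\rho\Sigma)\le5n^2r,\qquad b^\top x\le3n\eta. \tag{A.5}$$
If $\eta=\infty$, omit the second inequality.

As $\mathcal P$ and $K$ are convex, every convex combination of constraints of the form (A.5) holds somewhere in $\mathcal C$. By the minimax theorem and compactness, one point of $\mathcal C$ satisfies them all. At that point, (A.1) gives $\|b\|_{[1/s]}\le3\eta n^s$.

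Let $\theta$ range over the diagonals of matrices in $\mathcal P$. Semidefinite duality, the minimax theorem, and (A.1) give
$$5n^2r\ge\max_{\rho\in\mathcal P}\operatorname{tr}(\rho\Sigma)=\max_\theta\inf_{D_\omega\succeq\Sigma}\theta^\top\omega=n^{2/q}\inf_{D_\omega\succeq\Sigma}\|\omega\|_{[t]}.$$
Thus $\Psi(H,q,3\eta)\le5r$. The bound $1/B$ was recalled in Section 3. □

### A.4 Proof of Theorem 2

Orient $G$ with outdegrees $o_i\le k$, and put $I_j=\{j\}\cup\{i:i\to j\}$.

**Step 1. Sampling without compensation.** Suppose that $w>0$ and $D_w\succeq A_H$. For any nonempty set $J$ of targets, test this inequality on the vector $\mathbf 1_J/w$. It shows that some $u\in J$ has $\sum_{j\in J,\,j\sim u}w_j^{-1}\le1$. Starting from all targets, direct the edges at such a $u$ outward, delete $u$, and repeat.

The indicator matrix $Y$ of the resulting arcs satisfies the row condition in (9). By nonnegativity and the Perron–Frobenius theorem, $\|Y\|_w\le\|A_H\|_w\le1$. So (A.2) applies with weights $w$. This recovers the first part of Lemma D.1 in Anonymous (2026).

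**Step 2. Direct upper bounds.** Following Anonymous (2026), apply
$$2|z_iz_j|\le(v_j/k)^{1/q}z_i^2+(k/v_j)^{1/q}z_j^2$$
on each arc $i\to j$. It gives $A_G\preceq D_w$ for
$$w_i=k^{1/q}v_i^s+k^{-1/q}\sum_{j:\,i\to j}v_j^{1/q}.$$
Since $\sum_i(\sum_{j:\,i\to j}v_j^{1/q})^t\le k^{t-1}U^t$, we have $\|w\|_t\le2k^{1/q}U$. Each of the four blocks of $A_{H_{\rm D}}$ is entrywise at most $I+A_G$. Hence Step 1 applies with weights $4w$ on both arms, proving the upper bound in (7).

For (6), apply this construction to $G-D$ and discard the targets of $D$. The bias is at most $2(|D|/n)^s$. Now minimize over $D$.

**Step 3. Direct lower bounds.** Take a minimizer of (4), put $\Omega=\|\omega\|_{[t]}$, and restrict to arm one, on which $H_{\rm D}$ is a copy of $G$. Let $D=\{i:b_i>1/2\}$. Testing $bb^\top\preceq D_\omega$ on $\mathbf 1_D$ gives $|D|^2/4\le|D|^{1-1/t}\Omega$ when $D\ne\varnothing$. Hence $|D|^{2s}\le4\Omega$.

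Work in $G-D$, with degrees $f_i$ and weights $w=1+4\omega$. By (A.4), $\|4V\|_w\le1$ and $|4V_{ij}|\ge1$ on edges. Thus $\sum_{j\sim i}w_j^{-1}\le w_i$. Comparing a power mean with the harmonic mean gives
$$f_i^{(t+1)/2}\le\sum_{j\sim i}(w_iw_j)^{(t-1)/2}.$$
Sum over $i$ and apply Cauchy–Schwarz over the arcs:
$$\sum_if_i^{st}\le2\Big(\sum_{i\to j}w_i^t\Big)^{1/2}\Big(\sum_{i\to j}\frac{w_j^{t-1}}{w_i}\Big)^{1/2}\le2\sqrt k\sum_iw_i^t.$$
Consequently,
$$\|(f+1)^s\|_t\lesssim k^{1/2-1/q}(\Omega+n^{1/t}). \tag{A.6}$$
If $\eta=0$, then $D$ is empty and the left side is $U$. Theorem 1 and $n^{1/t-2s}=1/n\le1/B$ give the lower bound in (7).

If $\eta=\infty$, let $h_i$ count the arcs from $D$ into $i\notin D$. Then $v_i\le f_i+1+k+h_i$, and $\|h^s\|_t\le(\sum_ih_i)^s\le(k|D|)^s$. With (A.6), this gives $\Phi\lesssim k^s(\Omega+n^{1/t})$, which proves the lower bound in (6). At $q=2$, use $v_i\le f_i+1+|D|$ instead to get $\Phi\lesssim\Omega+1$.

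**Step 4. The Global upper bound.** We have
$$x^\top A_{H_{\rm G}}x\le\sum_a\sum_j\Big(\sum_{i\in N_j^+}|x_{i,a}|\Big)^2.$$
Split $N_j^+$ into $I_j$ and the out-neighbors of $j$. By Cauchy–Schwarz, Step 1 applies with the following weights on both arms:
$$w_i=2\sum_{j:\,i\in I_j}v_j+2\sum_{j:\,j\to i}o_j.$$
Put $S_t=\sum_jv_j^{t+1}=\|v^{2s}\|_t^t$. The first sum has at most $k+1$ terms, so its $t$th powers total at most $(k+1)^{t-1}S_t$. For the second sum,
$$\sum_i\Big(\sum_{j:\,j\to i}o_j\Big)^t\le k^{t-1}\sum_{j\to i}v_i^{t-1}v_j\le k^{t-1}\sum_{j\to i}(v_i^t+v_j^t)\le k^{t-1}S_t.$$
Hence $\|w\|_t\lesssim k^{2/q}\|v^{2s}\|_t$, which settles the case $\Theta<1$. If $\Theta=1$, report $2x_u$ for a uniform target $u$, with risk at most $4$. Both procedures are unbiased.

**Step 5. The Global lower bound.** Define
$$\Lambda_j=I_j\cup\{i\in N_j:v_i\le2k\},\qquad L_j=\{i\in N_j^+:v_i\le v_j\}.$$
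Each unit belongs to at most $2k$ of the sets $\Lambda_j$. If $v_j\le2k$, then $L_j\subseteq\Lambda_j$. Otherwise $|\Lambda_j|\ge v_j-k\ge v_j/2$. In both cases $|L_j|\le2|\Lambda_j|$. Charging each edge to an endpoint of larger degree gives
$$S_t\le2\sum_j|L_j|v_j^t\le4\sum_j|\Lambda_j|v_j^t.$$
By Hölder's inequality, $S_t\le4^{t+1}\sum_j|\Lambda_j|^{t+1}$.

Partition the units greedily. At each stage, choose a set $\Lambda_j$ with the most uncovered units, and let those units form the next part $Q_r$. Write $Q(i)$ for the part containing $i$. List any $\Lambda_j$ in reverse order of coverage. Just before its $h$th element was covered, at least $h$ of its elements were uncovered, so that element lies in a part of size at least $h$. Therefore
$$\sum_j\frac{|\Lambda_j|^{t+1}}{t+1}\le\sum_j\sum_{i\in\Lambda_j}|Q(i)|^t\le2k\sum_r|Q_r|^{t+1}.$$
It follows that $\|v^{2s}\|_t\le64k^{1/t}\|(|Q_r|^{2s})_r\|_t$.

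Now use the common-sign prior of Anonymous (2026). Give each part an independent fair sign in each arm, with amplitudes $a_r$ satisfying $\|(|Q_r|^{1/q}a_r)_r\|_q\le n^{1/q}$. Each part lies in one closed neighborhood, so no independent set reveals both of its signs. The Bayes risk is at least $n^{-2}\sum_r|Q_r|^2a_r^2$. Optimizing the amplitudes gives
$$R_{\rm G}\ge n^{-2s}\|(|Q_r|^{2s})_r\|_t\gtrsim k^{2/q-1}\Theta.$$

**Step 6. Optimality of the exponents.** Take $B=n$.

*Upper bounds.* If every two targets in opposite arms conflict, one independent sign per arm forces risk at least $1$. For the Direct effect this happens on $K_{k+1}$, where $n^{-2s}\Phi\le n^{-2s}U=(k+1)^{-1/q}$. For the Global effect it happens on the de Bruijn graph on $[h]^2$, which joins $(a,b)$ to $(b,c)$ and has diameter two. Its degrees are at most $k=2h$, so $\Theta\lesssim k^{-2/q}$.

*The lower bound in (6), for $q>2$.* On $K_{k,n-k}$, leave the small side untreated and assign the large side by independent fair coins $z_i$. Report $2n^{-1}\sum_ix_{i,z_i}$, summed over the large side. The risk is at most $4/n+4(k/n)^{2s}$, which is $O(1/n)$ for large $n$. Considering $|D|\ge n/2$ and $|D|<n/2$ separately shows that $n^{-2s}\Phi\gtrsim k^s/n$.

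*The lower bound in (7).* For an odd prime $p$, choose half of the $p+1$ directions in $\mathbb F_p^2$. Join two points when their line has a chosen direction. Then $n=p^2$ and every degree is $k=(p^2-1)/2$.

Draw a uniform line in an unchosen direction, assign its points by fair coins, and leave all others untreated. The sum $2p^{-1}\sum_ix_{i,z_i}$ over this line is observed and unbiased. The coins contribute variance at most $4/p$. The mean-zero functions constant along different directions form orthogonal spaces, so the choice of line contributes at most $8/(p+1)$. Thus $R^0_{\rm D}\le12/p\asymp k^{1/q-1/2}n^{-2s}U$.

*The lower bound in (8).* On a disjoint union of at least $k+1$ copies of $K_{k+1}$, we have $\Theta=(k+1)^{2s}/n$. Assigning whole cliques by fair coins gives an unbiased estimator with variance at most $4(k+1)/n\asymp k^{2/q-1}\Theta$. □

### A.5 Proof of Theorem 3

The lower bounds are the case $q=2$ of Theorem 2. For the upper bounds, discard the targets of a set $D\ne[n]$, and let $d=\max_{i\notin D}d_i$. The remaining conflict graph has maximum degree at most $2d+1$. The constant weight $w=\sqrt{2d+1}+\kappa\sqrt\nu$ satisfies the hypotheses of Lemma A.3(b), so some pair $(Y,10w)$ is admissible.

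By (A.2) and (2), the variance is $O(B^{-1}+(\sqrt{d+1}+k\sqrt\mu)/n)$. The squared bias is at most $4|D|/n$. For $D=[n]$, report zero. Minimizing over $D$ gives the unrestricted bound, and $D=\varnothing$ gives the unbiased one. □

### A.6 Proof of Proposition 1

**Step 1. Two preliminary bounds.** Let $X$ attain $\sigma(G)$. Reset its diagonal to one, and place the result in all four blocks of a $2n\times2n$ matrix $X'$. Then $X'$ equals one on the edges of $H_{\rm D}$, and $\|X'\|\le4\sigma(G)+2$. Taking $b=0$ and $\Sigma=\|X'\|I-X'$ in (4) gives
$$n\Psi(H_{\rm D},q,0)\lesssim1+\sigma(G). \tag{A.7}$$
At $q=2$ the reverse inequality also holds. The arm-one block of any feasible $-\Sigma$ equals one on the edges of $G$, so $\|\omega_1\|_\infty\ge\sigma(G)$. The edge $(i,0)\sim(i,1)$ forces $\omega_{i,0}\omega_{i,1}\ge1$.

Next, draw $p$ uniformly from $[0,1]$, and then draw $N$ independent signs with mean $2p-1$. Suppose that $r\le N/2$ of them are observed. Given $p$ and the data, the conditional mean of their average is affine in $p$, with slope $2(N-r)/N\ge1$. The Bayes risk for the average is therefore at least
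$$\mathbb E\operatorname{Var}(p\mid\text{data})=\frac1{6(r+2)}. \tag{A.8}$$

**Step 2. Proof of (a).** Choose $h\ge2$ with $\Delta=h^{k-1}\ge k^6$. Let $G_1$ join $z\in[h]^k$ to $(c,a)\in[k]\times[h]$ when $z_c=a$. Let $G_2$ consist of $h$ copies of $K_{k,\Delta}$. Both are bipartite, with $kh$ vertices of degree $\Delta$ on one side and $h^k$ of degree $k$ on the other. Both thus have largest eigenvalue $\sqrt{k\Delta}$.

An all-ones $k\times\Delta$ submatrix forces $\sigma(G_2)=\sqrt{k\Delta}$. For $G_1$, use the entry
$$\frac{h\,\mathbf 1\{z_c=a\}-1}{h-1}$$
between $z$ and $(c,a)$, and zero within each side. Columns with different $c$ are orthogonal, and the submatrix for a single $c$ has norm $h\sqrt\Delta/(h-1)$. Hence $\sqrt\Delta\le\sigma(G_1)\le2\sqrt\Delta$. Now apply (1).

**Step 3. Proof of (b).** Fix a large $k$ and take a uniform $k$-regular graph with $n\to\infty$. With probability tending to one:

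- its nontrivial eigenvalues have modulus at most $2\sqrt{k-1}+1$ (Friedman, 2008);
- its independence number is at most $2n\log k/k$ (Bollobás, 1981);
- it contains no $K_{2,3}$, since the expected number of copies is $O_k(1/n)$.

The matrix $(A_G-\frac kn\mathbf 1\mathbf 1^\top)/(1-k/n)$ shows that $\sigma(G)\lesssim\sqrt k$, so (A.7) bounds $\Psi$. Arm one can be observed only on an independent set of $G$. Setting arm zero to zero and applying (A.8) gives $R_{\rm D}\gtrsim k/(n\log k)$. This last step is the independence-number bound of Kandiros et al. (2026).

**Step 4. Proof of (c).** Let $\Xi$ be a uniform symmetric $k\times k$ sign matrix with unit diagonal, and put $r=\lceil3\log_2k\rceil$. With probability tending to one, $\|\Xi\|\le3\sqrt k$ (Füredi & Komlós, 1981). The probability that some $r\times r$ submatrix is entirely negative is at most $k^{2r}2^{-r^2}\to0$. Fix $\Xi$ with this norm bound and no such submatrix.

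Take $k$ classes of $h\ge k^2$ units. For each $c\le c'$ with $\Xi_{cc'}=1$, add a connector adjacent to all units in classes $c$ and $c'$. Class units have degree at most $k$, and connectors are mutually nonadjacent, so the degeneracy is at most $k$. Also $kh\le n\le2kh$. Opposite-arm targets from classes $c$ and $c'$ conflict exactly when $\Xi_{cc'}=1$.

Every independent set meets fewer than $r$ classes in one of the arms. Give connectors outcome zero. In each arm independently, give the classes common signs drawn from the prior in (A.8). This yields $R_{\rm G}\gtrsim1/\log k$.

Finally, let $b$ indicate the connector targets. Let $V$ vanish on their rows and columns, and on the class targets put
$$V=3h\sqrt k\,I-\begin{pmatrix}0&\Xi\otimes\mathbf 1_h\mathbf 1_h^\top\\ \Xi\otimes\mathbf 1_h\mathbf 1_h^\top&0\end{pmatrix}.$$
Then $\Sigma=bb^\top+V$ satisfies (3), and $\|\Sigma\|\le2k^2+6h\sqrt k$. Hence $\Psi(H_{\rm G},q,\infty)\le2\|\Sigma\|/n\lesssim k^{-1/2}$. □
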